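# LOCAL POTENTIALS OF SMOOTH VECTOR EQUILIBRIUM PROBLEMS WITH THE PSEUDO TRIANGLE INEQUALITY PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a vector equilibrium problem with the pseudo triangle inequality property is locally a vector optimization problem with the same ordering cone. We consider smooth finite-dimensional bifunctions that vanish on the diagonal and have a surjective derivative in the second variable there, and we require the objective to be a smooth submersion. The answer depends on the cone. It is always positive for polyhedral cones. For a symmetric cone, it is always positive if and only if no factor is a second-order cone of dimension at least three. For a three-dimensional cone, it is always positive if and only if the cone is polyhedral or has Lyapunov rank one; thus it can be negative for the exponential and power cones. The counterexamples come from a curvature condition. For second-order cones, they locally realize the chronological order of every Lorentzian metric.

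**Keywords.** Equilibrium problem; Lyapunov rank; Ordinal potential; Pseudo triangle inequality; Symmetric cone.

## 1. Introduction

Every vector optimization problem with objective $g$ is a vector equilibrium problem with bifunction $f(x,z)=g(z)-g(x)$. To extend results from the first class to the second without convexity, one often assumes a triangle inequality for $f$; see, e.g., [2]. Anh et al. [1] introduced a weaker, ordinal condition, the pseudo triangle inequality property, and used it to prove existence and connectedness of weakly efficient solutions. Their examples with this property are all built from a single map $g$, and one of them comes from potential games. This raises a question: *does the property itself force an objective $g$ to exist, at least locally?*

Let us review the closest results known to us. For scalar preferences, the link between transitivity and Frobenius integrability is classical [3]. Scalar potentials have also been studied for cyclically antimonotone bifunctions [4], for smooth games [5], and for regular cyclically quasi-monotone maps [6]. Orders generated by fields of cones appear in [7, 8]. Comparison properties of the exponential map under curvature conditions are known for Banach–Finsler and semi-Riemannian manifolds [9, 10], and they suggested our construction in Section 3. We know of no earlier work on vector potentials under the pseudo triangle inequality.

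We study the question for smooth bifunctions whose derivative in the second variable is surjective on the diagonal. We call a cone *rigid* if all such bifunctions with the pseudo triangle inequality property have local potentials, in the sense of Definition 2.2. There are three main results.

First, the property determines a torsion-free field of cones, and a local potential exists exactly when this field is flat (Theorem 3.1). Second, a sign condition on curvature produces bifunctions with the property (Theorem 3.2). Third, we decide rigidity for all polyhedral cones, all symmetric cones, and all cones of dimension at most three (Section 4). In particular, the orthant and the positive semidefinite cones of order at least three are rigid. The second-order cones of dimension at least three, the exponential cone, and the three-dimensional power cones are not.

## 2. Preliminaries

Let $\mathscr C\subset\mathbb R^m$ be a pointed, closed, convex, and solid cone with dual cone $\mathscr C^*$, and let $\Omega\subset\mathbb R^n$ be open. Smooth means $C^\infty$. For $f:\Omega\times\Omega\to\mathbb R^m$, we write
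$$z\prec y\iff f(y,z)\in-\operatorname{int}\mathscr C.$$
For $\mathscr X\subset\Omega$, the weakly efficient solution set $\operatorname{WEff}(\mathscr X,f)$ consists of those $y\in\mathscr X$ for which no $z\in\mathscr X$ satisfies $z\prec y$.

**Definition 2.1.** A smooth bifunction $f$ is said to be *admissible* if

(a) $f(x,x)=0$ and $\omega_x:=D_2f(x,x)$ is surjective for all $x\in\Omega$;

(b) $f$ has the $\operatorname{int}\mathscr C$-pseudo triangle inequality property of [1], that is,
$$z\prec y\ \Longrightarrow\ f(x,z)-f(x,y)\in-\operatorname{int}\mathscr C,\qquad\forall x,y,z\in\Omega.\tag{2.1}$$

**Definition 2.2.** A *potential* of $f$ at $x_0$ is a smooth submersion $g:U\to\mathbb R^m$, defined on a neighborhood $U$ of $x_0$, such that
$$z\prec y\iff g(z)-g(y)\in-\operatorname{int}\mathscr C,\qquad\forall y,z\in U.\tag{2.2}$$
The cone $\mathscr C$ is *rigid* if every admissible bifunction, for every $n$, has a potential at every point.

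**Remark 2.1.** (a) Condition (2.2) holds if and only if, for every $\mathscr X\subset U$, the set $\operatorname{WEff}(\mathscr X,f)$ is the weakly efficient set of $g$ on $\mathscr X$. For the "if" part, take two-point sets.

(b) Under the ordinary triangle inequality, the question is easy. Let $f$ be $C^1$ and vanish on the diagonal, and let $\Omega$ be connected. The map $z\mapsto f(x,y)+f(y,z)-f(x,z)$ takes values in $\mathscr C$ and vanishes at $y$, so its derivative at $y$ is zero. Hence $D_2f(x,y)$ does not depend on $x$, and $f(x,z)=g(z)-g(x)$ with $g=f(x_0,\cdot)$.

A pair $(v,\lambda)\in\mathscr C\times\mathscr C^*$ is *complementary* if $\lambda(v)=0$. A matrix $A$ is *cross-positive* if $\lambda(Av)\ge0$ for all complementary pairs, and *Lyapunov-like* if equality always holds. By [11, 12], the Lyapunov-like matrices form the Lie algebra $\mathfrak g$ of the group $\operatorname{Aut}\mathscr C$ of linear automorphisms of $\mathscr C$. The number $\dim\mathfrak g$ is the *Lyapunov rank* of $\mathscr C$. We identify linearly isomorphic cones. The following facts are known; cf. [12].

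**Lemma 2.1.** (a) *The Lyapunov-like matrices of $\mathscr C_1\times\mathscr C_2$ are block diagonal, with Lyapunov-like blocks.*

(b) *Every polyhedral cone is a product of cones of Lyapunov rank one.*

*Proof.* For (a), the pairs $((v,0),(0,\lambda))$ and $((0,v),(\lambda,0))$ are complementary, so the off-diagonal blocks vanish. For (b), let $A\in\mathfrak g$ be nonscalar. The maps $e^{\tau A}$ permute the finitely many extreme rays, and by continuity fix each of them. So $\mathscr C$ splits along the eigenspaces of $A$, and induction applies. □

**Definition 2.3.** A *coframe* on an open subset of $\mathbb R^m$ is a smooth $\mathbb R^m$-valued one-form $\omega$ with every $\omega_x$ invertible.

(a) A *connection form* of $\omega$ is a smooth $\mathfrak g$-valued one-form $\theta$ with $d\omega=-\theta\wedge\omega$. Its *curvature* is $R=d\theta+\theta\wedge\theta$, and we write $R_x(v,u):=R(\omega_x^{-1}v,\omega_x^{-1}u)\in\mathfrak g$.

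(b) The coframe is *flat at $x_0$* if $d(B\omega)=0$ near $x_0$ for some smooth map $B$ with values in $\operatorname{Aut}\mathscr C$.

The irreducible symmetric cones are the half-line (rank one), the second-order cones of dimension at least three (rank two), and the positive semidefinite cones of rank $r\ge3$ over $\mathbb R$, $\mathbb C$, $\mathbb H$ or, for $r=3$, the octonions [13]. We use the following theorem on $G$-structures.

**Lemma 2.2.** [14], [15, Section 4.1] *If $\mathscr C$ is an irreducible symmetric cone of rank $r\ge3$, then every coframe that has a connection form is flat at every point.*

In the language of these references, $\mathbb R^m$ and $\mathfrak g$ are the parts of degrees $-1$ and $0$ of the $|1|$-graded Lie algebra $\mathfrak{sp}(2r,\mathbb R)$, $\mathfrak{su}(r,r)$, $\mathfrak{so}^*(4r)$, or $\mathfrak e_{7(-25)}$. For these gradings, the harmonic curvature consists of the intrinsic torsion alone, and a connection form is a compatible torsion-free connection.

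We also need Nagumo's invariance theorem.

**Lemma 2.3.** [16] *Let $G$ be a smooth vector field on an open set $O$, and let $K$ be closed and convex. Suppose that $\lambda(G(p))\le0$ for every $p\in K\cap O$ and every outward normal $\lambda$ of $K$ at $p$. Then forward trajectories starting in $K\cap O$ remain in $K$.*

## 3. Cone Fields and Curvature of Admissible Bifunctions

We begin with the infinitesimal form of (2.1).

**Lemma 3.1.** *If $f$ is admissible, there is a smooth matrix-valued map $Q$ such that*
$$D_2f(x,y)=Q(x,y)\,\omega_y,\qquad Q(x,y)\mathscr C\subset\mathscr C,\qquad Q(x,x)=I.$$

*Proof.* If $\omega_y\xi\in-\operatorname{int}\mathscr C$, then $y+t\xi\prec y$ for small $t>0$. Hence (2.1) gives $D_2f(x,y)\xi\in-\mathscr C$. As $\omega_y$ is surjective, this extends by continuity to all $\xi$ with $\omega_y\xi\in-\mathscr C$. Pointedness then yields $\ker\omega_y\subset\ker D_2f(x,y)$. Define $Q$ by composing $D_2f(x,y)$ with a smooth right inverse of $\omega_y$. □

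**Lemma 3.2.** *In the definition of rigidity, it suffices to consider $n=m$.*

*Proof.* By Lemma 3.1, $\pi:=f(x_0,\cdot)$ is a submersion near $x_0$ with $\ker D\pi=\ker\omega$. Choose coordinates $(u,w)$ on a product of balls such that $\pi=u$. Again by Lemma 3.1, $f(x,(u,w))$ does not depend on $w$.

Now $z\prec y$ holds if and only if $f(x,z)-f(x,y)\in-\operatorname{int}\mathscr C$ for all $x$; for the "if" part, take $x=y$. So this relation depends only on $\pi(y)$ and $\pi(z)$. The bifunction $\bar f(u,u'):=f((u,0),(u',0))$ is admissible, and each potential $\bar g$ of $\bar f$ gives the potential $\bar g\circ\pi$ of $f$. □

When $n=m$, the form $\omega$ is a coframe. A *descent curve* is a piecewise smooth curve $\gamma$ with $\omega(\dot\gamma)\in-\operatorname{int}\mathscr C$, one-sided derivatives included.

**Theorem 3.1.** *Let $f$ be admissible with $n=m$, and let $x_0\in\Omega$. Then,*

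(a) *$\omega$ has a connection form;*

(b) *every neighborhood $U'$ of $x_0$ contains a neighborhood $U$ of $x_0$ such that, for $y,z\in U$, one has $z\prec y$ if and only if some descent curve in $U'$ leads from $y$ to $z$;*

(c) *$f$ has a potential at $x_0$ if and only if $\omega$ is flat at $x_0$.*

*Proof.* **Step 1.** We prove (a). For fixed $x$, the form $Q(x,\cdot)\omega$ is exact. Its exterior derivative at $x$ gives $d\omega=-\theta\wedge\omega$ with $\theta_x:=D_2Q(x,x)$. For a complementary pair $(v,\lambda)$, the function $y\mapsto\lambda(Q(x,y)v)$ attains its minimum $0$ at $x$. Hence $\theta$ takes values in $\mathfrak g$.

**Step 2.** Let $\gamma$ be a descent curve from $y$ to $z$. The derivative of $f(y,\gamma(t))$ is $Q(y,\gamma)\omega(\dot\gamma)$. It lies in $-\mathscr C$, and initially in $-\operatorname{int}\mathscr C$. Thus $z\prec y$.

**Step 3.** For the converse, set $M(y,z):=-D_1f(y,z)\omega_y^{-1}$. Differentiating $f(y,y)=0$ shows that $M(y,y)=I$. Shrink $U'$ so that $D_2f$ is invertible and $\|M-I\|\le1/2$ on $U'\times U'$. We claim that, for $y,z\in U'$ and $\lambda\in\mathscr C^*$,
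$$f(y,z)\in-\mathscr C,\quad\lambda(f(y,z))=0\quad\Longrightarrow\quad\lambda\circ M(y,z)=\lambda.\tag{3.1}$$
Indeed, $f(y,\cdot)$ is a local diffeomorphism at $z$, so $z$ is a limit of points $z_k\prec y$. By (2.1), $f(x,z)-f(x,y)\in-\mathscr C$ for all $x$. Therefore $x\mapsto\lambda(f(x,z)-f(x,y))$ attains its maximum $0$ at $x=y$. This gives
$$\lambda\circ D_1f(y,z)=\lambda\circ D_1f(y,y)=-\lambda\circ\omega_y,$$
which is (3.1).

**Step 4.** Apply the inverse function theorem to $(y,z)\mapsto(f(y,z),z)$. We obtain an open ball $O$ centered at $0$ and an open neighborhood $U$ of $x_0$ with the following property. For each $z\in U$, the map $f(\cdot,z)$ is a diffeomorphism onto $O$ from an open set $N_z$ with $U\subset N_z\subset U'$.

On $N_z$, consider the equation
$$\dot y=\omega_y^{-1}f(y,z).$$
In the variable $p=f(y,z)$, it reads $\dot p=-Mp$. Since $\frac d{dt}|p|^2\le-|p|^2$, its solutions exist for all $t\ge0$, and $y(t)\to z$.

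The outward normals of $-\mathscr C$ at $p$ are the $\lambda\in\mathscr C^*$ with $\lambda(p)=0$. For these, (3.1) gives $\lambda(\dot p)=0$. By Lemma 2.3, $-\mathscr C\cap O$ is forward invariant. So is its interior, because the flow maps are open. Hence, if $z\prec y$, the trajectory from $y$ satisfies $\omega(\dot y)\in-\operatorname{int}\mathscr C$ and converges to $z$.

To reach $z$ in finite time, take $z'=z+\varepsilon\xi$ with $\omega_z\xi\in\operatorname{int}\mathscr C$ and small $\varepsilon>0$. Then $z'\prec y$, and the segment to $z$ from any point close enough to $z'$ is a descent curve in $U$. Follow the trajectory from $y$ toward $z'$, and then such a segment. This proves (b).

**Step 5.** Let $g$ be a potential. Applying (2.2) to $z=y+t\xi$ with small $t>0$, we get
$$\omega_y\xi\in-\operatorname{int}\mathscr C\Rightarrow Dg(y)\xi\in-\mathscr C,\qquad Dg(y)\xi\in-\operatorname{int}\mathscr C\Rightarrow\omega_y\xi\in-\mathscr C.$$
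So $B:=Dg\,\omega^{-1}$ takes values in $\operatorname{Aut}\mathscr C$, and $B\omega=dg$ is closed.

Conversely, if $\omega$ is flat at $x_0$, write $B\omega=dg$ and choose $U'$ that $g$ maps diffeomorphically onto a ball. A descent curve from $y$ to $z$ exists in $U'$ exactly when $g(z)-g(y)\in-\operatorname{int}\mathscr C$. By (b), $g$ is a potential. □

Next, we construct admissible bifunctions. A connection form defines a torsion-free affine connection by
$$\omega(\nabla_\xi\zeta)=\xi(\omega(\zeta))+\theta(\xi)\omega(\zeta).$$
Let $\exp$ be its exponential map. We use the standard facts on convex normal neighborhoods and Jacobi fields from [17].

**Theorem 3.2.** *Let $\omega$ be a coframe with a connection form. Assume that the linear map*
$$v\mapsto R_x(v,u)u\tag{3.2}$$
*is cross-positive for all $x$ and all $u\in\mathbb R^m$. Then every point has a neighborhood on which*
$$f(x,z):=\omega_x(\exp_x^{-1}z)$$
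*is admissible, and $D_2f(x,x)=\omega_x$.*

*Proof.* Let $U$ be a small convex normal neighborhood. Only (2.1) needs a proof.

**Step 1.** Let $c:[0,1]\to U$ be the geodesic from $x$ to $y$. In the coframe $\omega$, parallel transport along $c$ solves $P'=-\theta(\dot c)P$ with $P(0)=I$. Hence $P(t)\in\operatorname{Aut}\mathscr C$.

Take $\xi$ with $\omega_y\xi\in\mathscr C$. Let $P(t)J(t)$ be the image under $\omega$ of the Jacobi field that vanishes at $x$ and equals $\xi$ at $y$. Then
$$J''+T(t)J=0,\qquad J(0)=0,\qquad J(1)\in\mathscr C,\qquad J'(0)=D_2f(x,y)\xi.$$
Here $T(t)$ is the conjugate by $P(t)$ of the map (3.2) at the point $c(t)$, with $u=\omega(\dot c(t))$. So $T(t)$ is cross-positive. Fix $e\in\operatorname{int}\mathscr C$. As $U$ shrinks, $T$ tends to zero uniformly in $x,y,t$. We may thus assume that $e-T(t)e\in\operatorname{int}\mathscr C$.

**Step 2.** We show that $J(t)\in\mathscr C$ on $[0,1]$. Let $\tau\ge0$ be the least number such that
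$$K(t):=J(t)+\tau(\cos t)e\in\mathscr C,\qquad\forall t\in[0,1].$$
Suppose that $\tau>0$. Then $K(0)$ and $K(1)$ are interior points, so minimality gives $t_0\in(0,1)$ and $\lambda\in\mathscr C^*\setminus\{0\}$ with $\lambda(K(t_0))=0$.

Since $\lambda\circ K$ has a minimum at $t_0$, we have $\lambda(K''(t_0))\ge0$. Cross-positivity gives $\lambda(T(t_0)K(t_0))\ge0$. However,
$$K''+TK=\tau(\cos t)(Te-e)\in-\operatorname{int}\mathscr C,$$
a contradiction. Thus $\tau=0$, and consequently $J'(0)\in\mathscr C$.

**Step 3.** By Step 2, the invertible matrix $D_2f(x,y)\omega_y^{-1}$ maps $\mathscr C$ into $\mathscr C$, and therefore $\operatorname{int}\mathscr C$ into $\operatorname{int}\mathscr C$. If $z\prec y$, the geodesic $\gamma$ from $y$ to $z$ is a descent curve, because its velocity is parallel. Hence
$$f(x,z)-f(x,y)=\int_0^1D_2f(x,\gamma(t))\dot\gamma(t)\,dt\in-\operatorname{int}\mathscr C.\qquad\square$$

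## 4. Existence and Nonexistence of Local Potentials

We first give the positive result.

**Theorem 4.1.** *Assume that $\mathscr C$ is a product of cones, each of which has Lyapunov rank one or is an irreducible symmetric cone of rank at least three. Then $\mathscr C$ is rigid. In particular, every polyhedral cone is rigid.*

*Proof.* By Lemma 3.2 and Theorem 3.1, it suffices to prove the following property of $\mathscr C$:

(F) every coframe that has a connection form is flat at every point.

Lemma 2.2 gives (F) for the symmetric factors.

**Step 1.** Cones of Lyapunov rank one satisfy (F). For $m=1$, every one-form is closed. Planar cones have Lyapunov rank two, so let $m\ge3$. Here $\theta=\vartheta I$ for a scalar one-form $\vartheta$. Differentiating $d\omega=-\vartheta\wedge\omega$ shows that the wedge product of $d\vartheta$ with every component of $\omega$ vanishes. Since $m\ge3$, we get $d\vartheta=0$. Locally $\vartheta=d\phi$, and $d(e^\phi\omega)=0$.

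**Step 2.** Property (F) passes to products. Let $\mathscr C=\mathscr C_1\times\mathscr C_2$ and $\omega=(\omega^1,\omega^2)$. By Lemma 2.1(a), $d\omega^i=-\theta^i\wedge\omega^i$ for $i=1,2$. The Frobenius theorem provides local coordinates $(x^1,x^2)$, centered at the given point, with $\ker dx^i=\ker\omega^i$.

Write $\omega^1=E(x^1,x^2)\,dx^1$. For each direction $\zeta$ in the variable $x^2$, the structure equation gives $\partial_\zeta E=-\theta^1(\zeta)E$. Integrating along rays, we obtain
$$b:=E(x^1,x^2)E(x^1,0)^{-1}\in\operatorname{Aut}\mathscr C_1.$$
The restriction of $\omega^1$ to $x^2=0$ has a connection form. By (F) for $\mathscr C_1$, the form $B_1(x^1)E(x^1,0)\,dx^1$ is closed for some $B_1$ with values in $\operatorname{Aut}\mathscr C_1$. This form equals $B_1b^{-1}\omega^1$. The same argument applies to $\omega^2$, so $\omega$ is flat.

The last assertion follows from Lemma 2.1(b). □

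The surjectivity assumption in Definition 2.1 cannot be dropped.

**Example 4.1.** Let $\mathscr C=\mathbb R_+$ and $\Omega=\mathbb R^2$. Set $\rho(t)=e^{-1/t}$ for $t>0$ and $\rho(t)=0$ otherwise. Define
$$F(a,b)=\rho(a)+\rho(b)-\rho(-a)\rho(-b),\qquad f(x,z)=F(z-x).$$
The function $F$ is negative exactly when $a,b<0$, and it increases strictly when both variables do. So $f$ is smooth, vanishes on the diagonal, and satisfies (2.1). But $\prec$ is the strict componentwise order. Its incomparability relation is not transitive on any nonempty open set, so no real function satisfies (2.2).

We now turn to the second-order cone
$$\mathscr L^m=\{(v_0,v')\in\mathbb R\times\mathbb R^{m-1}:v_0\ge|v'|\},$$
with the Minkowski form $\eta(v,u)=-v_0u_0+v'\cdot u'$. An admissible bifunction with $n=m$ defines the Lorentzian metric $h_f:=\eta(\omega,\omega)$. Its descent curves are the past-directed timelike curves of $h_f$. By Theorem 3.1(b), $\prec$ is locally the chronological order of $h_f$.

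**Theorem 4.2.** *Let $\mathscr C=\mathscr L^m$ with $m\ge3$. Then,*

(a) *an admissible $f$ with $n=m$ has a potential at $x_0$ if and only if $h_f$ is conformally flat near $x_0$;*

(b) *for every smooth Lorentzian metric $h$ near $x_0\in\mathbb R^m$, there is an admissible $f$ on a neighborhood of $x_0$ such that $h_f$ is conformal to $h$;*

(c) *$\mathscr L^m$ is not rigid.*

*Proof.* The automorphisms of $\mathscr L^m$ are the positive multiples of the Lorentz transformations that preserve time orientation. So (a) follows from Theorem 3.1(c).

For (b), take an orthonormal coframe $\omega$ of $h$, with its Levi-Civita connection form. In a complementary pair of nonzero elements, $v$ is a null vector and $\lambda$ is a positive multiple of $-\eta(v,\cdot)$. Thus (3.2) is cross-positive exactly when
$$\eta(R_x(v,u)u,v)\le0\quad\text{for all null }v\text{ and all }u.\tag{4.1}$$
The left side does not change when a multiple of $v$ is added to $u$. It therefore suffices to consider $v=(1,p)$ and $u=(0,q)$ with $|p|=|q|=1$.

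Choose a function $\sigma$ with $\sigma(x_0)=0$ whose differential at $x_0$ is the time component of $\omega$. Put $\phi=k\sigma^2/2$ and $\hat h=e^{2\phi}h$, with orthonormal coframe $e^\phi\omega$. At $x_0$, we have $\phi=0$ and $d\phi=0$, and the Hessian of $\phi$ is $S(v,u)=kv_0u_0$. The conformal change formula [18, Theorem 1.159] gives, at $x_0$,
$$\begin{aligned}\eta(\hat R(v,u)u,v)&=\eta(R(v,u)u,v)-S(v,v)\eta(u,u)-S(u,u)\eta(v,v)+2S(v,u)\eta(v,u)\\&=\eta(R(v,u)u,v)-k.\end{aligned}$$
For large $k$, this is negative for all unit $p,q$. By compactness, (4.1) holds for $\hat h$ near $x_0$. Theorem 3.2 now yields $f$ with $h_f=\hat h$.

Finally, every dimension $m\ge3$ has Lorentzian metrics with a nonzero Weyl tensor or, if $m=3$, a nonzero Cotton tensor. These are not conformally flat, which proves (c). □

**Corollary 4.1.** *A symmetric cone is rigid if and only if none of its irreducible factors is a second-order cone of dimension at least three.*

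*Proof.* Sufficiency follows from Theorem 4.1. For necessity, let $\mathscr C=\mathscr L^k\times\mathscr C'$ with $k\ge3$. By Theorem 4.2, there is an admissible $f_1$ for $\mathscr L^k$ whose coframe $\omega^1$ is not flat at some $x_0$. Then
$$f((x,x'),(z,z')):=(f_1(x,z),z'-x')$$
is admissible, with coframe $\omega=(\omega^1,dx')$.

Suppose that $d(B\omega)=0$ near $(x_0,0)$. We may assume that $B(x_0,0)=I$. Then $B$ takes values in the identity component of $\operatorname{Aut}\mathscr C$, so it is block diagonal by Lemma 2.1(a). Restricting its first block to $x'=0$ shows that $\omega^1$ is flat at $x_0$, a contradiction. Theorem 3.1(c) completes the proof. □

Here is an explicit, globally defined example.

**Example 4.2.** Let $\mathbb D\subset\mathbb C$ be the unit disc with hyperbolic distance $d$. For $x,z\in\mathbb D$, put
$$\ell(x,z)=2\operatorname{artanh}(|\zeta|)\frac{\zeta}{|\zeta|},\qquad\zeta=\frac{z-x}{1-\bar xz},$$
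with $\ell(x,x)=0$. This is $\exp_x^{-1}z$ in an orthonormal frame. Since the curvature is negative,
$$|\ell(x,z)-\ell(x,y)|\le d(y,z)=|\ell(y,z)|.$$
Hence the bifunction
$$f((t,r,x),(t',r',z))=(t'-t,\ r'-r,\ \ell(x,z))$$
is admissible on $\mathbb R^2\times\mathbb D$ for $\mathscr L^4$. Its metric is
$$h_f=-dt^2+dr^2+\frac{4|dx|^2}{(1-|x|^2)^2},$$
whose Weyl tensor vanishes nowhere. So $f$ has no potential at any point.

Even a continuous $g:U\to\mathbb R^4$ cannot satisfy (2.2). Indeed, we may take $U$ to be a chronological diamond. Distinct points of $U$ have distinct pasts in $U$, so $g$ is injective and hence open. Over a small diamond in $g(U)$, it is a bijection between distinguishing four-dimensional spacetimes that preserves chronology in both directions. By Malament's theorem [19], such a bijection is a smooth conformal map, which is impossible here.

Nevertheless, $f$ satisfies all assumptions of [1, Theorem 4.2] on every sufficiently small closed ball $\mathscr X$ centered at a given point. By Polyak's convexity principle [20], each $f(a,\cdot)$ with $a\in\mathscr X$ maps $\mathscr X$ homeomorphically onto a convex set. The preimages of segments then give the required naturally quasi connected convexity.

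Finally, we settle dimension three. Cones of smaller dimension are polyhedral and hence rigid.

**Theorem 4.3.** *A cone $\mathscr C\subset\mathbb R^3$ is rigid if and only if it is polyhedral or has Lyapunov rank one.*

*Proof.* Sufficiency follows from Theorem 4.1. Let $\mathscr C$ be nonpolyhedral with $\dim\mathfrak g\ge2$. In view of Theorem 4.2, we may assume that it is not a second-order cone.

**Step 1.** No matrix $N\in\mathfrak g$ has rank one. Suppose otherwise. If $N^2=0$, then $e^{\tau N}=I+\tau N$ gives $\pm N\mathscr C\subset\mathscr C$, so $N=0$. If $N^2\neq0$, then $N$ is a multiple of a projection $P$. Letting $\tau\to\pm\infty$ in $e^{\tau P}=I-P+e^\tau P$ shows that $P$ and $I-P$ map $\mathscr C$ into itself. Then $\mathscr C$ is the product of a half-line and a planar cone, and so it is polyhedral. Both cases are impossible.

**Step 2.** We show that $\mathfrak g=\operatorname{span}\{I,A\}$ for some $A$. If $\mathfrak g$ contained a matrix with a nonreal eigenvalue or a Jordan block of size three, then $\mathscr C$ would be a second-order cone [21, Section 3, Cases 1 and 5]. Together with Step 1, this shows that the elements of $\mathfrak g$ have real spectra, and that no nonzero element is nilpotent.

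For $A\in\mathfrak g$, the eigenvalues of $\operatorname{ad}A$ are therefore real. A relation $[A,N]=cN$ with $c\ne0$ makes $N$ nilpotent, so $\operatorname{ad}A$ is nilpotent on $\mathfrak g$. By the theorems of Engel and Lie, $[\mathfrak g,\mathfrak g]$ consists of nilpotent matrices. Thus $\mathfrak g$ is abelian.

Fix a nonscalar $A\in\mathfrak g$, with eigenvalues $c_1,c_2,c_3$. By Step 1, its eigenspaces are lines, so its centralizer is $\operatorname{span}\{I,A,A^2\}$. This space contains the rank-one matrix $(A-c_1I)(A-c_2I)$. Hence $\mathfrak g=\operatorname{span}\{I,A\}$.

**Step 3.** We may choose $A$ of the form
$$Av=s(v)a-t(v)b,\qquad a,b\in\mathscr C,\quad s,t\in\mathscr C^*.\tag{4.2}$$
If the eigenvalues are distinct, subtract the middle one. Then $A=k_1P_1-k_2P_2$ with $k_1,k_2>0$ and rank-one spectral projections $P_1,P_2$.

Otherwise, subtract the double eigenvalue and rescale. Then $A=P+N$, where $P$ is a rank-one projection, $N$ has rank one, and $N^2=PN=NP=0$. In this case, $e^{\tau A}=I-P+e^\tau P+\tau N$.

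In the two cases, $P_1,P_2$ and $P,-N$, respectively, are limits of positive multiples of $e^{\tau A}$ as $\tau\to\pm\infty$. So they map $\mathscr C$ into itself, which gives (4.2). The forms $s,t$ are independent because $A$ has rank two.

**Step 4.** Regard $s,t$ as functions on $\mathbb R^3$. Near the origin, define
$$\omega=dx-\tfrac12s^2a\,dt,\qquad\theta=-sA\,dt.$$
By (4.2), $dt\wedge A\omega=-a\,ds\wedge dt$. Therefore
$$d\omega=-sa\,ds\wedge dt=-\theta\wedge\omega,\qquad R=-A\,ds\wedge dt.$$
With $\kappa:=(1-\tfrac12s^2\,t(a))^{-1}$, which is positive near the origin, we obtain
$$R_x(v,u)=\kappa\,\big(t(v)s(u)-s(v)t(u)\big)A.$$
Let $(v,\lambda)$ be complementary. Since $\lambda(Av)=0$, the vectors $(t(v),s(v))$ and $(\lambda(a),\lambda(b))$ are linearly dependent. Both belong to $\mathbb R^2_+$. Consequently,
$$\lambda(R_x(v,u)u)=\kappa\,\big(t(v)s(u)-s(v)t(u)\big)\big(\lambda(a)s(u)-\lambda(b)t(u)\big)\ge0.$$
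Theorem 3.2 yields an admissible $f$ with coframe $\omega$.

**Step 5.** The connection form of $\omega$ is unique. Indeed, at a given point, the difference of two connection forms is $\mu I+\nu A$, where $\mu,\nu$ are linear forms satisfying
$$\mu(u)v+\nu(u)Av=\mu(v)u+\nu(v)Au,\qquad\forall u,v\in\mathbb R^3.$$
Taking independent $u,v\in\ker\nu$ shows that $\mu$ vanishes on $\ker\nu$. If $\nu(u)=1$ for some $u$, then $A+\mu(u)I$ vanishes on the plane $\ker\nu$, contrary to Step 1. So $\nu=0$, and then $\mu=0$.

If $d(B\omega)=0$ near some point, then $B^{-1}dB$ is a connection form with zero curvature. Uniqueness gives $R=0$, which is false. By Theorem 3.1(c), $f$ has no potential at any point. □

**Example 4.3.** For $0<\alpha<1$, the power cone
$$\{v\in\mathbb R^3:v_1,v_2\ge0,\ v_1^\alpha v_2^{1-\alpha}\ge|v_3|\}$$
has the Lyapunov-like matrix $\operatorname{diag}(1-\alpha,-\alpha,0)$. The exponential cone
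$$\operatorname{cl}\{v\in\mathbb R^3:v_2>0,\ v_3\ge v_2e^{v_1/v_2}\}$$
has the Lyapunov-like map $v\mapsto(v_2,0,v_3)$. Neither cone is polyhedral, so neither is rigid.

**Remark 4.1.** For a rigid cone, each admissible problem has locally the same weakly efficient solutions as one smooth vector optimization problem, simultaneously for all constraint sets. Example 4.2 shows that the connectedness theorem of [1] also covers problems with no such description. We do not decide rigidity for arbitrary cones of dimension at least four, and we do not treat global potentials or potentials with more than $m$ components.
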